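# Optimal Communication for Decentralized Optimization under Hölder Similarity: A Threshold at Exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Similar local functions can be minimized jointly with little communication. The optimal number of rounds is understood when the differences between local gradients are bounded, and when they are Lipschitz. To our knowledge, it has not been determined for any Hölder exponent in between.

In this work, we determine it up to constant factors for every modulus of continuity of these differences, averaged over the nodes. For Hölder exponent $\nu\in[0,1]$, the optimal worst-case error after $k$ global averaging steps is of order $k^{-\max\{1,(1+3\nu)/2\}}$. Hence Hölder continuity gives no gain over boundedness until $\nu$ exceeds $1/3$. The upper bound is attained by nesting an accelerated stabilized proximal method inside itself. The lower bound holds for all randomized algorithms with arbitrary messages and arbitrarily many local oracle calls, on networks with sufficiently many nodes.

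## 1 Introduction

In decentralized optimization, $n$ nodes of a network minimize the average $f$ of their local functions $f_i$. Messages are usually the expensive resource. Local computation can replace them to the extent that the differences $h_i:=f-f_i$ are well behaved.

Two descriptions of these differences dominate the literature. Under second-order similarity, $\nabla h_i$ is Lipschitz and $\mathcal O(\epsilon^{-1/2})$ rounds suffice for accuracy $\epsilon$ (Kovalev et al., 2022; Jiang et al., 2024). Under first-order similarity, $\nabla h_i$ is bounded and $\mathcal O(\epsilon^{-1})$ rounds suffice (Zhang & Jaillet, 2025). Both rates match lower bounds of Arjevani & Shamir (2015), who raised the problem of defining and exploiting similarity for non-smooth functions.

Non-smooth losses naturally fall between these descriptions. Consider the loss $|\langle c,x\rangle-b|$, where $\|c\|\le1$ and $b$ has conditional density at most one. Give each node $s$ independent samples. The functions $h_i$ have kinks, so second-order similarity fails. However, the subgradient of a sample differs at $x$ and $y$ only if $b$ lies between $\langle c,x\rangle$ and $\langle c,y\rangle$. For each fixed pair, this gives

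$$\mathbb E\|\nabla h_i(x)-\nabla h_i(y)\|^2\le 4\|x-y\|/s .$$

This is Hölder behavior with exponent $1/2$, which first-order similarity ignores. A bound uniform in $x,y$ must also allow for the jumps at the kinks, so moduli other than pure powers are relevant too.

This leads to our question: *what is the optimal communication complexity when the gradient differences have a given modulus of continuity $\omega$?* We show that the optimal error after $k$ global averaging steps, starting within distance $D$ of a solution, is of order

$$\Gamma(k,D):=\frac Dk\,\min_{N\in\{1,\dots,k\}}\sqrt N\;\omega\!\left(\frac{D}{N^{3/2}}\right).\tag{1}$$

Our contributions are as follows (see also Table 1).

- We propose **Nested-SPDO**, built on the stabilized proximal decentralized optimization (SPDO) method of Takezawa et al. (2025). It attains (1) for every modulus, without logarithmic factors.
- We prove a matching lower bound for every modulus. It needs no span assumption and no limit on message size. It uses $\Omega(k^3)$ nodes, so (1) is the best guarantee that is independent of $n$.
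- For $\omega(t)=\delta t^\nu$, we obtain the exponent $\max\{1,(1+3\nu)/2\}$. The exponent $1+\nu$, which interpolates the two known cases, is unattainable for every $0<\nu<1$.
- For $\nu<1$, we also determine the optimal complexity in the strongly-convex case.

**Table 1.** Communication rounds in the convex case. Factors due to the network are omitted. In the new results this factor is the diameter.

| Result | Reference | Gradient differences | # Communication |
|---|---|---|---|
| Accelerated S-DANE, Accelerated-SPDO | Jiang et al. (2024); Takezawa et al. (2025) | $\delta$-Lipschitz | $\mathcal O(\sqrt{\delta D^2/\epsilon})$ |
| MT-PDHG | Zhang & Jaillet (2025) | bounded by $\delta$ | $\mathcal O(\delta D/\epsilon)$ |
| **Upper and lower bound [new]** | Cor. 1 | Hölder, $0<\nu\le1/3$ | $\Theta(\delta D^{1+\nu}/\epsilon)$ |
| **Upper and lower bound [new]** | Cor. 1 | Hölder, $1/3\le\nu<1$ | $\Theta\big((\delta D^{1+\nu}/\epsilon)^{2/(1+3\nu)}\big)$ |

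**Notation:** Norms are Euclidean, and $\Pi_Z$ is the projection onto $Z$. For $\mathbf z=(z_1,\dots,z_n)$ we put $\bar z:=\frac1n\sum_iz_i$ and $\|\mathbf z\|^2:=\frac1n\sum_i\|z_i\|^2$.

## 2 Related Work

**Optimization under Similarity:** Local proximal subproblems with a gradient correction go back to DANE (Shamir et al., 2014). Accelerated methods were given by Tian et al. (2022) and Kovalev et al. (2022), and similarity averaged over the nodes was studied by Lin et al. (2023), among others. For Lipschitz functions, Arjevani & Shamir (2015) sketched a method based on Moreau smoothing, and Scaman et al. (2018) and Lan et al. (2020) obtained $\mathcal O(1/\epsilon)$ rounds by primal-dual methods. Zhang & Jaillet (2025) made this bound proportional to a measure of bounded dissimilarity. We claim no novelty for the rates at $\nu=0$ and $\nu=1$.

**Proximal-point Methods:** Solodov & Svaiter (1999) and Monteiro & Svaiter (2013) separated the approximate solution of a proximal subproblem from the next proximal center, which allows coarse solutions. Jiang et al. (2024) used this stabilization for federated learning. Takezawa et al. (2025) extended it to networks under average similarity, by placing the gradient correction inside the stabilizing update. We use the same mechanism. Nesting accelerated loops is the idea of gradient sliding (Lan, 2016; Lan & Ouyang, 2022), and two-point guarantees like our Definition 2 also appear in that literature.

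**Hölder Smoothness:** A Hölder gradient can be treated as an inexact Lipschitz gradient, which gives the black-box exponent $(1+3\nu)/2$ (Devolder et al., 2014; Nesterov, 2015). We borrow this device. Sliding methods for Hölder convex components were developed by Wu et al. (2026) and Nguyen & Gasnikov (2026). Additional structure can beat the black-box rate: Xin & Deng (2026) reach the exponent $1+\nu$ for $\ell_p$ regression with $p=1+\nu$. Our results show that under average similarity, free local computation beats it exactly when $\nu<1/3$.

## 3 Problem Setup

Let $X\subseteq\mathbb R^d$ be a known closed convex set. We consider

$$\min_{x\in X}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).$$

The nodes form a connected undirected graph of diameter $\Delta\ge1$. They know a point $x^{(0)}\in X$ within distance $D$ of a minimizer $x^\star$. We write $\nabla f_i(x)$ for a fixed selection of a subgradient, and put $\nabla f:=\frac1n\sum_i\nabla f_i$ and $\nabla h_i:=\nabla f-\nabla f_i$.

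**Assumption 1 (Convexity).** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, where $\mu\ge0$.

**Assumption 2 (Local Regularity).** For some $L>0$ and $G\ge0$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|+G$ for all $i$ and all $x,y\in X$.

This covers smooth functions and Lipschitz functions. Neither $L$ nor $G$ will affect communication.

**Definition 1 (Modulus).** A modulus is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is non-increasing.

**Assumption 3 (Average Similarity).** For a modulus $\omega$ and all distinct $x,y\in X$,

$$S(x,y):=\Big(\frac1n\sum_{i=1}^n\|\nabla h_i(x)-\nabla h_i(y)\|^2\Big)^{1/2}\le\omega(\|x-y\|).$$

The choice $\omega(t)=\delta t$ is the condition of Takezawa et al. (2025). We call $\omega(t)=\delta t^\nu$ *Hölder similarity*.

**Remark 1.** Definition 1 loses no generality. Suppose that $\omega_0(t):=\sup_{\|x-y\|\le t}S(x,y)$ is finite and not identically zero. Subdividing segments gives $\omega_0(st)\le\lceil s\rceil\omega_0(t)$. Hence $\omega(t):=\sup_{s\ge1}\omega_0(st)/s$ is a modulus with $\omega_0\le\omega\le2\omega_0$.

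**Evaluation Metric:** An algorithm alternates between local phases and communication rounds, beginning and ending with a local phase. In a local phase, each node adaptively queries $(f_i,\nabla f_i)$ at no more than $Q$ points of $X$, where $Q$ is arbitrary but finite. In a round, each node sends arbitrary messages to its neighbors. Finally, one node outputs $\hat x\in X$. Shared randomness is allowed. We first minimize the number of rounds, and then the number of queries per node.

An exact average of local vectors costs at most $2\Delta$ rounds, by aggregation and broadcast on a fixed breadth-first tree.

## 4 Nested Stabilized Proximal Decentralized Optimization Method

A stabilized step returns two points. The first has a small function value, and the second serves to move the proximal center.

**Definition 2 (Stabilized Step).** Let $\varphi$ be a function on a closed convex set $Z$. A pair $(x,x^+)\in Z^2$ is a *$(\lambda,\beta,\eta)$-step for $\varphi$ at $y$* if

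$$\varphi(x)+\frac{\lambda+\beta}2\|u-x^+\|^2\le\varphi(u)+\frac\lambda2\|u-y\|^2+\eta\qquad\text{for all }u\in Z.$$

Algorithm 1 is the acceleration scheme of Accelerated-SPDO, written for an abstract step. Its output is again a stabilized step, with $\lambda$ reduced by a factor of order $N^2$ (Lemma 2). It can therefore call itself.

> **Algorithm 1:** $\mathrm{Accelerate}(\mathrm{Step},Z,z,N,\lambda,\beta)$
>
> 1. Put $x_0=v_0=z$, $\;a_r=\frac r{2\lambda}$, $\;A_r=\frac{r(r+1)}{4\lambda}$ and $B_r=1+\beta A_r$.
> 2. For $r=0,\dots,N-1$:
>    - $y_r=(A_rx_r+a_{r+1}v_r)/A_{r+1}$.
>    - $(x_{r+1},x_{r+1}^+)=\mathrm{Step}(y_r)$.
>    - $v_{r+1}=\Pi_Z\big(\big[B_rv_r+a_{r+1}((\lambda+\beta)x_{r+1}^+-\lambda y_r)\big]/B_{r+1}\big)$.
> 3. Return $(x_N,v_N)$.

SPDO refreshes the gradient correction at every iteration. For a general modulus, each refresh introduces an error that accumulates under acceleration. We therefore refresh it only $N$ times. After a refresh at $y$, the nodes spend $M$ averaging steps on

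$$\Psi_y(\mathbf z):=\frac1n\sum_{i=1}^n\Big[f_i(z_i)+\langle\nabla h_i(y),z_i\rangle+\frac\beta2\|z_i-y\|^2+\frac\gamma2\|z_i-\bar z\|^2\Big],\qquad\mathbf z\in X^n.$$

Each of these averaging steps is followed by $K$ local steps. With $T:=NMK$ and $t:=DN^{-3/2}$, the parameters are

$$\beta=\frac{2\omega(t)}{Mt},\qquad\gamma=\frac{M\omega(t)}{2t},$$

$$\lambda_0=L+\frac{GT^{3/2}}{8D},\qquad\lambda_1=\gamma+\frac{4\lambda_0}{K(K+1)},\qquad\lambda_2=\beta+\frac{4\lambda_1}{M(M+1)}.$$

> **Algorithm 2:** Nested-SPDO
>
> Output the first component $\hat x$ of $\mathrm{Accelerate}(\mathrm{Outer},X,x^{(0)},N,\lambda_2,0)$.
>
> $\mathrm{Outer}(y)$:
> 1. Average the vectors $\nabla f_i(y)$. Node $i$ stores $y$ and $\nabla h_i(y)$.
> 2. $(\mathbf z,\mathbf z^+)=\mathrm{Accelerate}(\mathrm{Middle},X^n,(y,\dots,y),M,\lambda_1,\beta)$.
> 3. Return the averages $(\bar z,\bar z^+)$.
>
> $\mathrm{Middle}(\mathbf s)$:
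> 1. Compute the average $\bar s$.
> 2. Node $i$ computes $(z_i,z_i^+)=\mathrm{Accelerate}(\mathrm{Local}_i,X,s_i,K,\lambda_0,\beta+\gamma)$.
> 3. Return $(\mathbf z,\mathbf z^+)$.
>
> $\mathrm{Local}_i(w)$: Return $(w^+,w^+)$, where
> $$w^+=\Pi_X\Big(\frac{\lambda_0w+\beta y+\gamma\bar s-\nabla f_i(w)-\nabla h_i(y)}{\lambda_0+\beta+\gamma}\Big).$$

On $X^n$, the updates of Algorithm 1 act on each block separately. Thus only the stated averages require communication.

### 4.1 Convergence Analysis

The following results are proved in Appendices B and C.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $k,K\ge1$ be integers. Let $N$ attain the minimum in (1), and put $M=\lceil k/N\rceil$. Then Algorithm 2 uses at most $8k\Delta$ rounds and $2T$ queries per node, and*

$$f(\hat x)-f(x^\star)\le9\,\Gamma(k,D)+\frac{32LD^2}{T^2}+\frac{8GD}{\sqrt T}.$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

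**Convex Case:** *Let $k$ be the least positive integer with $\Gamma(k,D)\le\epsilon/18$. Algorithm 2 reaches accuracy $\epsilon$ in $8k\Delta$ rounds. The number of queries per node is*

$$\mathcal O\Big(k+\sqrt{\frac{LD^2}\epsilon}+\frac{G^2D^2}{\epsilon^2}\Big).$$

**Strongly-convex Case:** *Let $\mu>0$ and $\epsilon\le\mu D^2/8$. Put $D_j=2^{-j}D$, and let $J\ge0$ be least with $\mu D_J^2/8\le\epsilon$. Let $k_j\ge1$ be least with $\Gamma(k_j,D_j)\le\mu D_j^2/144$. With restarts, Algorithm 2 reaches accuracy $\epsilon$ in $8\Delta\sum_{j=0}^Jk_j$ rounds. The number of queries per node is*

$$\mathcal O\Big(\sum_{j=0}^Jk_j+\sqrt{\frac L\mu}\log\frac{\mu D^2}\epsilon+\frac{G^2}{\mu\epsilon}\Big).$$

### 4.2 Discussion

**The Threshold:** Under Hölder similarity, the quantity minimized in (1) is proportional to $N^{(1-3\nu)/2}$. The best choice is $N=1$ for $\nu\le1/3$ and $N=k$ for $\nu\ge1/3$. Therefore

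$$\Gamma(k,D)=\frac{\delta D^{1+\nu}}{k^{\kappa}},\qquad\kappa:=\max\Big\{1,\frac{1+3\nu}2\Big\}.\tag{2}$$

**Approximate Second-order Similarity:** For $\omega(t)=\delta t+\zeta$, the best $N$ is of order $(\delta D/\zeta)^{2/3}$, clipped to $[1,k]$. This gives

$$\Gamma(k,D)=\Theta\Big(\frac{\delta D^2}{k^2}+\frac{\zeta D}k+\min\Big\{\frac{(\delta\zeta^2D^4)^{1/3}}k,\frac{\zeta D}{\sqrt k}\Big\}\Big).$$

Here the nesting matters. If $\zeta=\delta D/\sqrt k$, both $N=1$ and $N=k$ give a bound of order $\delta D^2/k$, whereas the best $N$ gives $\delta D^2/k^{4/3}$.

**Computational Complexity:** Apart from a constant number of queries per averaging step, the query counts in Theorem 2 are the classical optimal ones for a single machine.

## 5 Lower Bound

We now show that (1) cannot be improved. One instance, suitably rescaled, serves for every modulus. It has initial distance of order $k^{3/2}$ and forces error of order $k$. Its gradient differences grow only like $t^{1/3}$ over a distance $t\ge1$.

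Put $m:=4k$ and

$$C:=\{z\in\mathbb R^m:\ z_j\ge-2\ \text{ for }j\le m,\ \ z_{j+1}\le z_j+4\ \text{ for }j<m\}.$$

Let $\Pi:=\Pi_C$ and $g(a):=\frac12\|a-\Pi a\|^2$. For a probability vector $p\in\mathbb R^{m+1}$, define its tail sums and its cost by

$$Y_j(p):=\sum_{j'\ge j}p_{j'},\qquad c(p):=\sum_{j=1}^{m+1}\Big(3Y_j+\frac12Y_j^2\Big).$$

Let $\hat p$ and $\hat Y$ denote the first $m$ coordinates of $p$ and $Y$. For $a,b\in\mathbb R^m$, define

$$J(a,b;p):=\langle\hat Y,a-b\rangle-c(p)+\min_{z\in C}\Big\{\frac12\|z-a\|^2-\langle\hat p,z\rangle\Big\}+g(b),\tag{3}$$

$$H(a,b):=\max_pJ(a,b;p),\qquad H_0(a,b):=g(a)+g(b).$$

A node of type $i$ holds $H(x+w_i,x-w_i)$. Here $x$ is a block of variables common to all types, and $w_i$ is a block used only by type $i$. The construction has three features.

- **A node cannot advance alone.** On $C$, the function $H(x,x)$ is a smoothed variant of Nemirovski's (1994) maximum of shifted coordinates. A node can discover the next direction of $x-w_i$, but it needs the corresponding direction of $x+w_i$ to continue. These two directions are orthogonal.
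- **Private blocks are negligible on average.** With many types, $w_i$ is small for most $i$ at every point of the ball. The average similarity is then governed by the maximizing $Y$ at $a=b=x$.
- **The maximizer moves slowly.** Up to a bounded error, it depends only on the nearly decreasing sequence $\Pi x$. Perturbing such a sequence by $t$ in norm acts like a shift by $t^{2/3}$ positions, which changes $Y$ by $t^{1/3}$. A similar balance underlies cube-root rates in monotone estimation (Prakasa Rao, 1969).

We hide the coordinates by a random rotation, as in Woodworth et al. (2018). We slow down information with long paths, as in Scaman et al. (2018).

### 5.1 Main Result

The following results are proved in Appendices D and E.

**Theorem 3.** *Let $\omega$ be a modulus, $\mu\ge0$ and $0<D'\le D$. Let $k,\ell,Q,q$ be positive integers with $q\ge576k^3(D/D')^2$. There is a graph with $n=q(2\ell-1)$ nodes and diameter $4\ell-3$ such that the following holds for all sufficiently large $d$.*

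*Let $X=\{x\in\mathbb R^d:\|x\|\le D\}$. For every randomized algorithm that uses fewer than $k\ell$ rounds, there are smooth functions satisfying Assumptions 1 and 3 for which, with probability at least $1/2$,*

$$f(\hat x)-f(x^\star)\ge c_0\,\Gamma(k,D')-\frac{\mu D'^2}2,\qquad c_0:=\frac1{153600}.$$

With $\mu=0$ and $D'=D$, this matches Theorem 1 for every modulus. For $\ell=1$ the graph is complete, so the bound also covers federated learning.

**Corollary 1.** *Let $\omega(t)=\delta t^\nu$ with $\nu\in[0,1]$, and let $\kappa$ be as in (2). Consider the number of rounds needed to reach accuracy $\epsilon$ with probability greater than $1/2$, in the worst case over dimensions and graphs of diameter at most $\Delta$. For all sufficiently small $\epsilon$, it is as follows.*

**Convex Case:**
$$\Theta\Big(\Delta\Big(\frac{\delta D^{1+\nu}}\epsilon\Big)^{1/\kappa}\Big).$$

**Strongly-convex Case:** *For $\nu<1$, with constants depending only on $\nu$,*
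$$\Theta\Big(\Delta\Big(\frac{\delta}{\mu^{(1+\nu)/2}\,\epsilon^{(1-\nu)/2}}\Big)^{1/\kappa}\Big).$$

### 5.2 Discussion

**Value of Intermediate Regularity:** At $\nu=1/2$, the optimal convex complexity scales as $\epsilon^{-4/5}$, compared with $\epsilon^{-1}$ from first-order similarity. For $\nu\le1/3$, no algorithm improves on $\epsilon^{-1}$. For $\omega(t)=\delta t+\zeta$, the optimal error can be polynomially larger than the sum $\delta D^2/k^2+\zeta D/k$ of the two classical rates.

**Scope:** The lower bound uses many nodes and the average in Assumption 3. It does not decide the case of a fixed number of nodes, or the case where the modulus is imposed on each node separately. Algorithm 2 uses exact averaging rather than gossip, and it needs to know the problem parameters.

## 6 Conclusion

We characterized the communication complexity of convex decentralized optimization under an arbitrary modulus of average similarity. Stabilized proximal steps are closed under acceleration, so the gradient correction can be refreshed at any chosen frequency. The best frequency gives the rate (1), and a single hard instance shows that this rate is optimal. Under Hölder similarity, it changes regime at $\nu=1/3$.

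## A Technical Lemmas

**Lemma 1.** *Suppose that $\varphi-\eta'\le\psi\le\varphi+\frac\gamma2\|\cdot-y\|^2$ on $Z$. Then a $(\lambda,\beta+\gamma,\eta)$-step for $\psi$ at $y$ is a $(\lambda+\gamma,\beta,\eta+\eta')$-step for $\varphi$ at $y$.*

*Proof.* In Definition 2 for $\psi$, use the lower bound at $x$ and the upper bound at $u$. ∎

**Lemma 2.** *Let $\lambda>0$, $\beta,\eta\ge0$ and $z\in Z$. Suppose that $\mathrm{Step}(y)$ is a $(\lambda,\beta,\eta)$-step for $\varphi$ at $y$ for every $y\in Z$. Then Algorithm 1 returns a $\big(\frac{4\lambda}{N(N+1)},\beta,N\eta\big)$-step for $\varphi$ at $z$.*

*Proof.* All iterates lie in $Z$. Fix $r$, write $a=a_{r+1}=A_{r+1}-A_r$, and define

$$\psi(u):=\varphi(x_{r+1})-\eta+\frac{\lambda+\beta}2\|u-x_{r+1}^+\|^2-\frac\lambda2\|u-y_r\|^2.$$

This is a convex quadratic with Hessian $\beta I$. By Definition 2, $\psi\le\varphi$ on $Z$.

The point $v_{r+1}$ minimizes the $B_{r+1}$-strongly convex function $a\psi+\frac{B_r}2\|\cdot-v_r\|^2$ over $Z$. Put $w:=(A_rx_r+av_{r+1})/A_{r+1}$, so that $w-y_r=\frac a{A_{r+1}}(v_{r+1}-v_r)$. For every $u\in Z$,

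$$\begin{aligned}
&A_r\varphi(x_r)+a\varphi(u)+\frac{B_r}2\|u-v_r\|^2-\frac{B_{r+1}}2\|u-v_{r+1}\|^2\\
&\quad\ge A_r\psi(x_r)+a\psi(v_{r+1})+\frac{B_r}2\|v_{r+1}-v_r\|^2\\
&\quad\ge A_{r+1}\Big[\psi(w)+\frac\lambda2\|w-y_r\|^2\Big]\\
&\quad\ge A_{r+1}\big(\varphi(x_{r+1})-\eta\big).
\end{aligned}$$

The second inequality uses convexity of $\psi$, $B_r\ge1$ and $A_{r+1}\ge\lambda a^2$. Summing over $r$ gives

$$A_N\varphi(x_N)+\frac{1+\beta A_N}2\|u-v_N\|^2\le A_N\varphi(u)+\frac12\|u-z\|^2+NA_N\eta.$$

Dividing by $A_N$ proves the claim. ∎

## B Proof of Theorem 1

Fix $y\in X$, and put $\eta_0:=4GD/T^{3/2}$.

**Lemma 3.** *For every $\mathbf s\in X^n$, $\mathrm{Middle}(\mathbf s)$ is a $(\lambda_1,\beta,K\eta_0)$-step for $\Psi_y$ at $\mathbf s$.*

*Proof.* Define

$$F_i(z):=f_i(z)+\langle\nabla h_i(y),z\rangle+\frac\beta2\|z-y\|^2+\frac\gamma2\|z-\bar s\|^2.$$

For $w,z\in X$, integrating Assumption 2 along the segment and applying Young's inequality gives

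$$0\le f_i(z)-f_i(w)-\langle\nabla f_i(w),z-w\rangle\le\frac L2\|z-w\|^2+G\|z-w\|\le\frac{\lambda_0}2\|z-w\|^2+\eta_0.$$

Let $\psi$ be $F_i$ with $f_i(z)$ replaced by $f_i(w)+\langle\nabla f_i(w),z-w\rangle+\frac{\lambda_0}2\|z-w\|^2$. Then

$$F_i-\eta_0\le\psi\le F_i+\frac{\lambda_0}2\|\cdot-w\|^2\quad\text{on }X.$$

The point $w^+$ minimizes $\psi$ over $X$. By strong convexity, $(w^+,w^+)$ is a $(0,\lambda_0+\beta+\gamma,0)$-step for $\psi$ at $w$. By Lemma 1, it is a $(\lambda_0,\beta+\gamma,\eta_0)$-step for $F_i$ at $w$.

By Lemma 2, $(z_i,z_i^+)$ is a $(\lambda_1-\gamma,\beta+\gamma,K\eta_0)$-step for $F_i$ at $s_i$. Averaging over $i$ shows that $(\mathbf z,\mathbf z^+)$ is such a step for $F(\mathbf u):=\frac1n\sum_iF_i(u_i)$ at $\mathbf s$. Finally,

$$0\le F(\mathbf u)-\Psi_y(\mathbf u)=\frac\gamma2\|\bar u-\bar s\|^2\le\frac\gamma2\|\mathbf u-\mathbf s\|^2,$$

and Lemma 1 gives the claim. ∎

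**Lemma 4.** *$\mathrm{Outer}(y)$ is a $(\lambda_2,0,MK\eta_0+\beta t^2/2)$-step for $f$ at $y$.*

*Proof.* By Definition 1, $\omega(s)\le\omega(t)\max\{1,s/t\}$ for all $s>0$. Since $\beta\gamma=\omega(t)^2/t^2$, every $\mathbf z\in X^n$ satisfies

$$S(\bar z,y)^2\le\beta\gamma\big(t^2+\|\bar z-y\|^2\big).$$

We use the subgradient inequality for $f_i$ at $\bar z$, together with $\sum_i\nabla h_i(y)=0$ and $\sum_i(z_i-\bar z)=0$. This gives

$$\begin{aligned}
\Psi_y(\mathbf z)&\ge f(\bar z)+\frac\beta2\|\bar z-y\|^2+\frac1n\sum_i\Big[\langle\nabla h_i(y)-\nabla h_i(\bar z),z_i-\bar z\rangle+\frac\gamma2\|z_i-\bar z\|^2\Big]\\
&\ge f(\bar z)+\frac\beta2\|\bar z-y\|^2-\frac{S(\bar z,y)^2}{2\gamma}\\
&\ge f(\bar z)-\frac{\beta t^2}2.
\end{aligned}$$

By Lemmas 2 and 3, the pair $(\mathbf z,\mathbf z^+)$ computed in $\mathrm{Outer}$ is a $(\lambda_2-\beta,\beta,MK\eta_0)$-step for $\Psi_y$ at $(y,\dots,y)$. Test this step with $\mathbf u=(u,\dots,u)$, where $u\in X$. We have $\Psi_y(\mathbf u)=f(u)+\frac\beta2\|u-y\|^2$ and $\|\mathbf u-\mathbf z^+\|\ge\|u-\bar z^+\|$. Therefore

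$$f(\bar z)+\frac{\lambda_2}2\|u-\bar z^+\|^2\le f(u)+\frac{\lambda_2}2\|u-y\|^2+MK\eta_0+\frac{\beta t^2}2.\qquad∎$$

*Proof of Theorem 1.* Since $4\gamma/M^2=\beta$, we have $\lambda_2\le2\beta+16\lambda_0/(MK)^2$. Also $Nt^2=D^2/N^2$. Lemmas 2 and 4 with $u=x^\star$ give

$$\begin{aligned}
f(\hat x)-f(x^\star)&\le\frac{2\lambda_2D^2}{N^2}+\frac{N\beta t^2}2+T\eta_0\\
&\le\frac{9\beta D^2}{2N^2}+\frac{32\lambda_0D^2}{T^2}+T\eta_0\\
&=\frac{9D\,\omega(t)}{M\sqrt N}+\frac{32LD^2}{T^2}+\frac{8GD}{\sqrt T}.
\end{aligned}$$

As $M\ge k/N$, the first term is at most $9\Gamma(k,D)$. The method uses $N(M+2)\le4k$ averaging steps and $T+N\le2T$ queries per node. ∎

## C Proof of Theorem 2

The integers $k$ and $k_j$ exist because $\Gamma(k,D)\le D\omega(D)/k$. Since $NM\le2k$, for any $T_0>0$ we can choose $K$ so that $T_0\le T\le T_0+2k$.

**Convex Case.** Apply Theorem 1 with $T_0=\max\{\sqrt{128LD^2/\epsilon},(32GD/\epsilon)^2\}$. The three error terms are at most $\epsilon/2$, $\epsilon/4$ and $\epsilon/4$.

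**Strongly-convex Case.** At stage $j=0,\dots,J$, start from the previous output, or from $x^{(0)}$ if $j=0$. Use the parameters $D_j$, $k_j$ and

$$T_0=\max\big\{32\sqrt{L/\mu},\ (256G/(\mu D_j))^2\big\}.$$

If the starting point is within $D_j$ of $x^\star$, Theorem 1 bounds the error by $\mu D_j^2(\frac1{16}+\frac1{32}+\frac1{32})=\mu D_j^2/8$. By strong convexity, the output is within $D_{j+1}$ of $x^\star$. By induction, the last output has error at most $\epsilon$. The query bound follows by summing over the stages, using $D_J^2\ge2\epsilon/\mu$. ∎

## D Proof of Theorem 3

### D.1 Properties of the Hard Function

The function $g$ is convex, and its gradient $a-\Pi a$ is $1$-Lipschitz. Completing the square in (3) and using $p_j=Y_j-Y_{j+1}$ for $j\le m$ gives

$$J(a,b;p)=\sum_{j=1}^m(Y_{j+1}a_j-Y_jb_j)-c(p)-\frac12\|\hat p\|^2+g(a+\hat p)+g(b).\tag{4}$$

By (4), $J$ is convex and continuously differentiable in $(a,b)$. The map $p\mapsto Y$ is linear and injective. By (3), $J$ is $1$-strongly concave as a function of $Y$, so its maximizer is unique.

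**Lemma 5.** *$H$ and $H_0$ are convex with $17$-Lipschitz gradients. If $p$ is the maximizer at $(a,b)$, then*

$$\nabla(H-H_0)(a,b)=\big(\hat Y+\Pi a-\Pi(a+\hat p),\ -\hat Y\big).\tag{5}$$

*Proof.* The claim for $H_0$ is immediate. Write $u=(a,b)$. From (4),

$$\nabla_uJ(u;p)=\big(\hat Y+a-\Pi(a+\hat p),\ -\hat Y+b-\Pi b\big).$$

The function $H$ is a maximum of convex functions, and Danskin's theorem gives (5).

The displayed gradient is $1$-Lipschitz in $u$. It is $4$-Lipschitz in $Y$, because $\|p-p'\|\le2\|Y-Y'\|$ and $\sqrt{3^2+1}\le4$. Let $p,p'$ be the maximizers at $u,u'$. Strong concavity gives

$$\|Y-Y'\|^2\le[J(u;p)-J(u;p')]-[J(u';p)-J(u';p')]\le4\|Y-Y'\|\,\|u-u'\|.$$

Hence $\|\nabla H(u)-\nabla H(u')\|\le\|u-u'\|+4\|Y-Y'\|\le17\|u-u'\|$. ∎

Let $a_{\le r}$ denote $a$ with all coordinates after the $r$-th set to zero.

**Lemma 6.** *(i) If $0\le r\le m$ and $|a_j|\le2$ for all $j>r$, then $g(a)=g(a_{\le r})$.*

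*(ii) Let $0\le r<m$. If $|a_j|\le1$ for $j>r$ and $|b_j|\le1$ for $j>r+1$, then $H(a,b)=H(a_{\le r},b_{\le r+1})$.*

*Proof.* (i) A point of $C$ stays in $C$ when its coordinates after the $r$-th are replaced by arbitrary numbers in $[-2,2]$. Thus $2g(a)=\min_{z\in C}\sum_{j\le r}(z_j-a_j)^2$. The same formula holds for $a_{\le r}$.

(ii) Given $p$, move all mass at positions greater than $r+1$ to position $r+1$. This sets $Y_j=0$ for $j\ge r+2$ and leaves the other tail sums unchanged. Let $W:=\sum_{j\ge r+2}Y_j$ before the move. The terms of (4) change as follows.

- The first sum decreases by at most $2W$.
- The cost $c$ decreases by at least $3W$.
- The quantity $\frac12\|\hat p\|^2$ increases by at most $\frac12(Y_{r+1}^2-p_{r+1}^2)\le Y_{r+2}\le W$.
- The term $g(a+\hat p)$ is unchanged, by (i).

So $J$ does not decrease, and the maximum may be restricted to $p$ supported on $\{1,\dots,r+1\}$. The same holds at $(a_{\le r},b_{\le r+1})$. For such $p$, (4) and (i) give $J(a,b;p)=J(a_{\le r},b_{\le r+1};p)$. ∎

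**Lemma 7.** *Let $t\ge1$ and $\|x-x'\|\le t$. Let $p,p'$ be the maximizers at $(x,x)$ and $(x',x')$. Then*

$$\|Y(p)-Y(p')\|\le12\min\{t^{1/3},\sqrt k\}.$$

*Proof.* Tail sums lie in $[0,1]$ and $Y_1=1$. So the distance is at most $\sqrt m=2\sqrt k$. It remains to prove the bound $12t^{1/3}$.

Put $\xi=\Pi x$ and $V(\pi):=c(\pi)+\langle\hat\pi,\xi\rangle$ for probability vectors $\pi$. Define $\xi'$ and $V'$ from $x'$ in the same way. For $z\in C$, we have $\frac12\|z-x\|^2\ge g(x)+\frac12\|z-\xi\|^2$, with equality at $z=\xi$. Since $\|\hat\pi\|\le1$, (3) gives

$$V(\pi)\le2g(x)-J(x,x;\pi)\le V(\pi)+\tfrac12.$$

Therefore

$$V(p)\le\min V+\tfrac12,\qquad V'(p')\le\min V'+\tfrac12.\tag{6}$$

Extend $\xi$ and $\xi'$ by zeros to infinite sequences. Each increases by at most $4$ from any index to the next, and $\|\xi-\xi'\|\le t$. Let $s:=\lceil t^{2/3}\rceil$. For every $j\ge1$, some $j'\in\{j+1,\dots,j+s\}$ satisfies $|\xi_{j'}-\xi'_{j'}|\le t/\sqrt s\le s$. Hence

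$$\xi'_{j+s}\le\xi'_{j'}+4(j+s-j')\le\xi_{j'}+s+4(j+s-j')\le\xi_j+5s.\tag{7}$$

Let $\pi^s$ be the image of $\pi$ under $j\mapsto\min\{j+s,m+1\}$. The entries of $Y(\pi^s)-Y(\pi)$ lie in $[0,1]$. Their sum is the increase in the mean position, which is at most $s$. Thus

$$\|Y(\pi^s)-Y(\pi)\|^2\le s,\qquad c(\pi^s)\le c(\pi)+4s.$$

Since $\xi'_{\min\{j+s,m+1\}}=\xi'_{j+s}$, (7) now gives $V'(\pi^s)\le V(\pi)+9s$ for every $\pi$. Exchanging the roles of $x$ and $x'$ gives $\min V\le\min V'+9s$. Together with (6),

$$V'(p^s)\le\min V'+18s+\tfrac12.$$

The function $V'$ is $1$-strongly convex in $Y$. Therefore $Y(p^s)$ is within $\sqrt{36s+1}$ of its minimizer, and $Y(p')$ is within $1$ of it. Using $1\le s\le2t^{2/3}$, we obtain

$$\|Y(p)-Y(p')\|\le\sqrt s+\sqrt{36s+1}+1\le12t^{1/3}.\qquad∎$$

### D.2 The Normalized Instance

Fix $R$ with $24k^{3/2}\le R\le\sqrt q$. In this subsection, the domain is the ball of radius $R$.

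The graph consists of $q$ paths. Path $i$ has nodes $(i,\tau)$ with depth $\tau=1,\dots,2\ell-1$, and the nodes of depth one form a clique. The diameter is $4\ell-3$.

Let $\{e_{i,j}:0\le i\le q,\ 1\le j\le m\}$ be an orthonormal system in $\mathbb R^d$. For $z\in\mathbb R^d$ and $1\le i\le q$, put

$$x:=(\langle e_{0,j},z\rangle)_{j},\qquad w_i:=(\langle e_{i,j},z\rangle)_{j},\qquad U_iz:=(x+w_i,\ x-w_i).$$

The rows of $U_i$ are the vectors $e_{i,j}^\pm:=e_{0,j}\pm e_{i,j}$. For fixed $i$ they are mutually orthogonal with norm $\sqrt2$, so $\|U_i\|=\sqrt2$.

Node $(i,\tau)$ holds $H(U_iz)$ if $\tau\ge\ell$, and $H_0(U_iz)$ otherwise. By Lemma 5, all local functions are convex with $34$-Lipschitz gradients. On the ball,

$$\frac1q\sum_{i=1}^q\|w_i\|^2\le\frac{R^2}q\le1.\tag{8}$$

Define $\omega_*(t):=\min\{t,t^{1/3},\sqrt k\}$.

**Lemma 8.** *For all $z,z'$ in the ball, $S(z,z')\le100\,\omega_*(\|z-z'\|)$.*

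*Proof.* The quantity $S(z,z')^2$ is the variance, over the nodes, of the increment of the local gradient. It is therefore at most the mean squared distance of these increments from any fixed vector. In particular $S(z,z')\le34\|z-z'\|$, which settles the case $\|z-z'\|\le1$.

Now let $t:=\|z-z'\|\ge1$. Let $z_0,z_0'$ be the projections of $z,z'$ onto the span of the $e_{0,j}$. Passing from $z$ to $z_0$ changes $U_iz$ by $(w_i,-w_i)$. So it changes each gradient on path $i$ by at most $34\|w_i\|$. By (8), $S(z,z_0)\le34$, and likewise $S(z',z_0')\le34$.

We have $U_iz_0=(x,x)$ and $U_iz_0'=(x',x')$ for all $i$. The gradient of $H_0\circ U_i$ at $z_0$ is $2\sum_j(\nabla g(x))_je_{0,j}$, which does not depend on $i$. The same holds at $z_0'$. Subtract this common increment. By (5) and $\|\Pi x-\Pi(x+\hat p)\|\le1$, what remains at any node has norm at most

$$\sqrt2\big(\sqrt2\|Y-Y'\|+2\big)\le2\|Y-Y'\|+3.$$

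The triangle inequality for $S$ and Lemma 7 give

$$S(z,z')\le71+24\min\{t^{1/3},\sqrt k\}\le100\,\omega_*(t).\qquad∎$$

**Lemma 9.** *Let $z^\circ:=12k\sum_je_{0,j}$, so that $\|z^\circ\|=24k^{3/2}$. If $\|z\|\le R$ and $|\langle e^-_{i,k+1},z\rangle|\le1$ for all $i$, then $f(z)-f(z^\circ)\ge3k/4$.*

*Proof.* The constant vector $12k\mathbf 1$ lies in $C$, so $H_0(U_iz^\circ)=0$. Use this vector as a candidate in the inner minimum of (3). Since $c(p)\ge3mp_{m+1}=12kp_{m+1}$, we get

$$H(U_iz^\circ)\le\max_p\big\{-c(p)-12k(1-p_{m+1})\big\}\le-12k.$$

At $z$, take the point mass at $k+1$ in (4). This gives

$$H(U_iz)\ge2\sum_{j\le k}w_{i,j}-1-\tfrac72(k+1)-\tfrac12.$$

By (8) and the Cauchy–Schwarz inequality, the average over $i$ is at least $-2\sqrt k-\frac72k-5\ge-\frac{21}2k$. Finally, $H_0\ge0$, and a fraction $\ell/(2\ell-1)\ge\frac12$ of each path holds $H$. The gap is therefore at least $\frac12\cdot\frac32k$. ∎

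**Lemma 10.** *Draw the orthonormal system uniformly at random, independently of the algorithm's randomness. Let*

$$d\ge(q+1)m+4R^2\log(4E),\qquad E:=2mnk\ell Q+q.$$

*If the algorithm uses fewer than $k\ell$ rounds, then with probability at least $1/2$ its output satisfies $|\langle e^-_{i,k+1},\hat z\rangle|\le1$ for all $i$.*

*Proof.* We may assume that there are exactly $k\ell$ local phases. Index them in order by $(r,s)$, with epoch $r=0,\dots,k-1$ and $s=0,\dots,\ell-1$. For node $(i,\tau)$ in phase $(r,s)$, put

$$r':=\begin{cases}r+1&\text{if }\tau\ge\ell-s,\\ r&\text{otherwise.}\end{cases}$$

Nodes that hold $H$ always have $r'=r+1$.

Consider a *truncated run* of the algorithm. In this run, the node's queries are answered by its local function with $(a,b)=U_iz$ replaced by $(a_{\le r},b_{\le r'})$. Call the rows $e^+_{i,j}$ with $j>r$ and $e^-_{i,j}$ with $j>r'$ *discarded*. Let $\mathcal F_r$ consist of the algorithm's randomness and all $e_{i,j}$ with $0\le i\le q$ and $j\le r$.

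We claim that, in the truncated run, everything computed by node $(i,\tau)$ up to the end of phase $(r,s)$ is a function of

- $\mathcal F_r$ alone, if $\tau<\ell-s$;
- $\mathcal F_r$ and $e^-_{i,r+1}$, if $\tau\ge\ell-s$.

We argue by induction over the phases. Everything from earlier epochs is a function of $\mathcal F_r$. The node's truncated oracle and its own earlier computations depend only on the stated information. Now consider a message sent after phase $(r,s-1)$, where $s\ge1$. It can depend on more than $\mathcal F_r$ only if its sender has depth at least $\ell-s+1\ge2$. Its receiver then lies on the same path and has depth at least $\ell-s$. This proves the claim. In particular, the output is a function of $\mathcal F_k$.

Fix a query $z$ of the truncated run, and condition on the information stated in the claim. Each discarded row is orthogonal to all the vectors on which we condition. Here we use $e^+_{i,r+1}\perp e^-_{i,r+1}$. By rotation invariance, the row is conditionally uniform on the sphere of radius $\sqrt2$ in their orthogonal complement. This complement has dimension $d'\ge d-(q+1)m$.

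For a uniform unit vector $e\in\mathbb R^{d'}$, a fixed unit vector $v$ and $0\le\varepsilon<1$, one has $\Pr(|\langle e,v\rangle|\ge\varepsilon)\le2\exp(-d'\varepsilon^2/2)$ (Ball, 1997, Lemma 2.2). Hence the inner product of a discarded row with $z$ has absolute value at least one with probability at most

$$2\exp\big(-d'/(4R^2)\big)\le\frac1{2E}.$$

Conditioning on $\mathcal F_k$ gives the same bound for $e^-_{i,k+1}$ and the output. There are at most $E$ such pairs in total. So with probability at least $1/2$, all these inner products have absolute value less than one.

On this event, the inequalities also hold in a neighborhood of each query. By Lemma 6, the true and truncated functions agree on that neighborhood, so they give the same oracle answer. By induction over the queries, the true run equals the truncated run. ∎

### D.3 Main Proof

Put $\Lambda:=k\,\Gamma(k,D')/D'$ and $t_0:=D'k^{-3/2}$.

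**Lemma 11.** *For all $t>0$, we have $\omega(t)\ge\frac{\Lambda}{2\sqrt k}\,\omega_*(t/t_0)$.*

*Proof.* By (1), $\omega(D'N^{-3/2})\ge\Lambda/\sqrt N$ for $N=1,\dots,k$.

If $t\le t_0$, then $\omega(t)\ge(t/t_0)\,\omega(t_0)\ge(t/t_0)\Lambda/\sqrt k$. If $t\ge D'$, then $\omega(t)\ge\Lambda$.

Otherwise, take $N=\lceil(D'/t)^{2/3}\rceil\le\min\{k,2(D'/t)^{2/3}\}$. Then $t\ge D'N^{-3/2}$, so

$$\omega(t)\ge\frac\Lambda{\sqrt N}\ge\frac{\Lambda}{\sqrt{2k}}\Big(\frac t{t_0}\Big)^{1/3}.\qquad∎$$

*Proof of Theorem 3.* Set

$$\theta:=\frac{t_0}{24},\qquad\sigma:=\frac{\theta\Lambda}{4800\sqrt k},\qquad R:=\frac D\theta=24k^{3/2}\frac D{D'}.$$

Then $24k^{3/2}\le R\le\sqrt q$. Replace each local function $\phi$ of the normalized instance by

$$z\mapsto\sigma\phi(z/\theta)+\frac\mu2\|z\|^2.$$

The new functions are smooth and satisfy Assumption 1. The common quadratic does not affect $S$. By Lemmas 8 and 11, any two points of $X$ at distance $t>0$ satisfy

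$$S\le\frac{100\sigma}\theta\,\omega_*\Big(\frac{24t}{t_0}\Big)\le\frac{2400\sigma}\theta\,\omega_*\Big(\frac t{t_0}\Big)\le\omega(t).$$

So Assumption 3 holds for every choice of the orthonormal system.

A query to a new function can be answered by one query to $\phi$, so Lemmas 9 and 10 apply. The point $\theta z^\circ$ has norm $D'$ and lies in $X$. Hence, with probability at least $1/2$,

$$f(\hat x)-f(x^\star)\ge f(\hat x)-f(\theta z^\circ)\ge\frac{3k\sigma}4-\frac{\mu D'^2}2=c_0\,\Gamma(k,D')-\frac{\mu D'^2}2.$$

By averaging, some fixed orthonormal system gives probability at least $1/2$ over the algorithm's randomness alone. ∎

## E Proof of Corollary 1

For the lower bounds, take $\ell=\lceil\Delta/4\rceil$, so that $4\ell-3\le\Delta$.

**Convex Case.** The upper bound follows from Theorem 2 and (2). For the lower bound, apply Theorem 3 with $\mu=0$, $D'=D$ and the largest $k$ such that $k^\kappa<c_0\delta D^{1+\nu}/\epsilon$.

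**Strongly-convex Case.** By (2), the integers in Theorem 2 satisfy

$$k_j\le1+\Big(\frac{144\,\delta}{\mu D_j^{1-\nu}}\Big)^{1/\kappa}.$$

For $\nu<1$, the second terms form an increasing geometric sequence. Since $D_J^2\ge2\epsilon/\mu$, their sum has the stated order. The remaining term $J+1=\mathcal O(\log(\mu D^2/\epsilon))$ is dominated for small $\epsilon$.

For the lower bound, apply Theorem 3 with $D'=\sqrt{2\epsilon/\mu}\le D$. With probability at least $1/2$, the error is at least $c_0\delta D'^{\,1+\nu}k^{-\kappa}-\epsilon$. This exceeds $\epsilon$ whenever

$$k^\kappa<\frac{c_0\,\delta}{\mu^{(1+\nu)/2}(2\epsilon)^{(1-\nu)/2}}.$$

Taking the largest such $k$ completes the proof. ∎
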